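# Maximum Margin Planning from One Demonstration: Optimality and a Sixth-Power Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners are often trained on very few example paths and then used on much larger problems. We determine how far a single example carries in random terrain. One optimal path across an $n\times n$ map determines the teacher's weights to within $O(1/n)$, for a broad class of feature distributions. In two Gaussian terrain models, Maximum Margin Planning trained on this path is minimax optimal up to a constant, simultaneously for every test problem and every metric loss. Its plans lose an $O(1/n^2)$ fraction of the optimal reward at every size. They follow the teacher's route up to length about $n^2$ on any graph of bounded branching, which is best possible on trees. The plane allows much more. In speckle terrain, the minimax fraction of wrong cells on a new $L\times L$ map is $\min\{1,L^{1/6}/n\}$ up to logarithmic factors. A demonstration of length $n$ therefore teaches routes of length nearly $n^6$, and no learner can go substantially further.

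## 1. Introduction

A planner that learns its costs from a teacher is meant for maps the teacher never saw. Ratliff et al. (2006) introduced Maximum Margin Planning (MMP) for this purpose. Their first experiment uses remarkably little data: one path on one satellite image produces the intended behavior in another region.

The usual guarantees do not explain this. They count demonstrations, and a long path counts once, however many decisions it contains. Those decisions cannot simply be treated as independent samples. The teacher selects the terrain that it crosses, and a tiny change of weights can move the whole route. It is therefore unclear both what one path reveals and how an error in the weights grows with the length of the next plan.

We answer both questions for terrain with independent cells, in three steps. First, we show that every weight vector consistent with one path of length $n$ is within $O(1/n)$ of the teacher's. Second, we show that MMP is optimal up to a constant on every test problem, even against learners that use no planner. Third, we compute the resulting rates.

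| Test problem and criterion | Minimax error | Terrain |
|---|---|---|
| Any problem, fraction of reward lost | $1/n^2$ | linear |
| $L\times L$ grid, any mistake | $\min\{1,L/n\}$ | linear, speckle |
| Binary tree of depth $m$, fraction of wrong cells | $\min\{1,\sqrt m/n\}$ | linear |
| $L\times L$ grid, fraction of wrong cells | $\min\{1,L^{1/6}/n\}$, up to logarithms | speckle |

Section 3 proves the general results, and Section 4 the planar law. Earlier work and the limits of the model are discussed in Section 5.

## 2. Preliminaries

A *planning problem* is a finite family $\mathcal Y$ of plans, each a set of $m$ cells. The cells carry i.i.d. feature vectors $f_v\in\mathbb R^D$. A weight vector $w$ gives rewards $X_v=w\cdot f_v$. We write $X(\pi)$ and $f(\pi)$ for sums over a set $\pi$. The optimal plan is $\gamma=\gamma(w)$, and its reward is $T$. Since all plans have the same size, subtracting the rewards from a large constant gives an equivalent problem with positive costs.

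The grid problem $\mathcal G_L$ consists of the up-right paths from $(1,1)$ to $(L,L)$, so $m=2L-1$. Throughout, $n,L\ge2$.

### 2.1. Terrain

Fix $d\ge2$. We use two models, each with a set $\mathcal W$ of admissible unit weights.

* **Linear terrain.** Here $f_v\sim N(0,I_d)$, and $\mathcal W$ is the unit sphere.
* **Speckle terrain.** Here $f_v=Z_vZ_v^*$, where $Z_v$ is standard complex Gaussian in $\mathbb C^d$. Hermitian matrices are treated as Euclidean vectors, and $\mathcal W=\{uu^*:\|u\|=1\}$. The reward $|u^*Z_v|^2$ is exponential with mean one. This is the usual model for intensity in a coherent image, such as a radar image, of homogeneous ground (Goodman, 1976).

The *angle* between two weights is $\arccos(w\cdot w')$ in the first model and $\arccos|u^*u'|$ in the second. It is at most $\frac\pi2\|w-w'\|$.

Let $\xi,\eta$ be independent fields of standard Gaussians, real in the first model and complex in the second. Put $\xi^\theta=\xi\cos\theta+\eta\sin\theta$. Let $X^\theta=\xi^\theta$ or $X^\theta=|\xi^\theta|^2$ respectively, with optimal plan $\gamma^\theta$. This process is stationary in $\theta$, and it is realized by turning the weights along a great circle. Any two weights at angle $\theta$ give reward fields distributed as $(X^0,X^\theta)$.

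Constants $c,C>0$ may change from line to line. Unless otherwise stated they depend only on $d$, and $\asymp$ denotes equality up to such constants.

### 2.2. Loss-functions

The teacher has an unknown $w^*\in\mathcal W$. A learner sees the features of one copy of $\mathcal G_n$ and the teacher's path on it. It then sees the features of an independent test problem $\mathcal Y$ and outputs a plan $\hat\pi$, by any randomized rule. Its risk is $\sup_{w^*}\mathbb E\,\mathcal L(\hat\pi,\gamma(w^*))$. The infimum over learners is $R(n,\mathcal Y)$.

The loss $\mathcal L$ may be any pseudometric on plans. The main examples are the *Hamming loss* $|\pi\setminus\pi'|/m$ and the *0/1 loss* $\mathbf 1\{\pi\ne\pi'\}$. The *sensitivity* of the test problem is
$$H(\theta)=\sup_{0\le\theta'\le\theta}\mathbb E\,\mathcal L(\gamma^0,\gamma^{\theta'}).$$
Stationarity and the triangle inequality give
$$H(\theta)\le\lceil\theta/\theta_0\rceil H(\theta_0).\tag{1}$$

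### 2.3. The Maximum Margin Learner

Given the demonstration $\gamma$, hard-margin MMP solves
$$\min_W\|W\|^2\quad\text{s.t.}\quad W\cdot f(\gamma)\ge W\cdot f(\pi)+|\pi\setminus\gamma|\quad\forall\pi\in\mathcal G_n.\tag{2}$$
This has a compact form with $O(n^2)$ constraints (Ratliff et al., 2006). A large multiple of $w^*$ is almost surely feasible, and $W=0$ is not. The learner plans with a point $\hat w\in\mathcal W$ nearest to $W/\|W\|$. In speckle terrain this means taking a top eigenvector. We denote its risk by $R_{\rm MMP}$.

## 3. Learning from One Path

### 3.1. Guarantees for the Weights

The first result needs no Gaussian structure. Let $w^*$ be a unit vector and $X=w^*\cdot f$. Call the feature law *nondegenerate* if $X$ has a density, $\mathbb Ee^{\delta|X|}<\infty$ for some $\delta>0$, and for each $K\ge1$ there is $\kappa\in(0,1/2]$ such that:

1. the density of $X$ is at least $\kappa$ on $[K,K+2]$;
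2. for independent copies $f,f'$, all $x,x'\in[K,K+2]$, and all unit $U\perp w^*$,
$$\mathbb P\big(U\cdot(f'-f)\ge\kappa\mid X=x,\,X'=x'\big)\ge\kappa.$$

Every positive continuous density on $\mathbb R^D$ bounded by $Ce^{-\delta\|f\|}$ qualifies, because its conditional densities are bounded below on compact sets. This covers linear terrain.

For speckle terrain take $u=e_1$, so that $U_{11}=0$. Given $Z_1$ with $|Z_1|^2\ge1$, the variable $Z^*UZ$ has mean $\operatorname{tr}U$ and variance at least $\|U\|^2=1$. Thus $Y=U\cdot(f'-f)$ is conditionally a centered Gaussian polynomial of degree at most two, with variance $\sigma^2\ge2$. Hypercontractivity gives $\mathbb EY^4\le81\sigma^4$, so $\mathbb EY_+\ge\sigma/18$ by Hölder's inequality. The Paley–Zygmund inequality gives $\mathbb P(Y\ge\sigma/36)\ge36^{-2}$, as required.

**Theorem 1. One path determines the weights.** *For a nondegenerate feature law there are $c,C$, depending on the law and $w^*$, such that the following holds for every $t>0$. With probability at least $1-Ce^{-ct}$, every $W\ne0$ under which the teacher's path on $\mathcal G_n$ is optimal satisfies*
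$$\big\|W/\|W\|-w^*\big\|\le t/n.$$

*Proof.* We may assume $t\le2n$. Put $a=\kappa t/n\le1$, where $\kappa$ corresponds to the $K$ chosen below.

A *corner* of a path is a cell $v$ at which it turns. Its predecessor $v^-$, its successor $v^+$, and an off-path cell $v'$ complete a $2\times2$ square. For each path $\pi$, let $\mathcal C(\pi)$ be a largest class of corners whose positions along $\pi$ agree modulo 3. Their squares are disjoint. Call a corner *tame* if all four rewards lie in $[-K,K]$. Call it *tight* if
$$K\le X_{v'}\le K+1,\qquad X_{v'}\le X_v\le X_{v'}+a.$$

*Step 1: many corners are tame.* Let $\mu=\mathbb EX$ and $\beta=\mathbb E\max(X,X')-\mu>0$. Considering the best path through all diagonal cells shows that $T\ge(2n-1)\mu+2\beta n/3$, except with probability $Ce^{-cn}$. A fixed path exceeds $(2n-1)\mu+\beta n/3$ with probability at most $e^{-cn}$.

At most $2\sum_{i\le6\varepsilon n}\binom{2n}{i}$ paths have at most $6\varepsilon n$ corners. For small fixed $\varepsilon$, a union bound therefore gives $|\mathcal C(\gamma)|\ge2\varepsilon n$, except with probability $Ce^{-cn}$.

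For a fixed $\pi$, the probability that at least $\varepsilon n$ members of $\mathcal C(\pi)$ are not tame is at most $2^n(4\mathbb P(|X|>K))^{\varepsilon n}$. Choose $K$ to make this at most $8^{-n}$. There are fewer than $4^n$ paths. Hence $\mathcal C(\gamma)$ has at least $\varepsilon n$ tame corners, except with probability $Ce^{-cn}$.

*Step 2: many corners are tight.* Fix $\pi$, a corner $v\in\mathcal C(\pi)$, and the rewards outside its square. Suppose $\pi$ is optimal for some tame filling of the square. Replace this filling by any tight one with $X_{v^-},X_{v^+}\ge3K+1$. Then $\pi$ remains optimal:

* A path avoiding $v'$ gains no more than $\pi$ does.
* A path through $v'$ that misses $v^-$ or $v^+$ gains at most $2K+1$ at $v'$. It forgoes a gain at least as large at the missed cell.
* A path through $v^-,v',v^+$ is no better than the path with $v$ in place of $v'$.

These new fillings have probability at least $p=\kappa^2a\,\mathbb P(X\ge3K+1)^2$. So, conditionally on the outside rewards,
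$$\mathbb P(\gamma=\pi,\ v\text{ tight})\ge p\,\mathbb P(\gamma=\pi,\ v\text{ tame}).$$

Put $\psi_v=1+\frac p2\mathbf 1\{v\text{ tame}\}-\frac12\mathbf 1\{v\text{ tight}\}$. Each $\psi_v$ is positive and depends only on its own square. Applying the last inequality one square at a time gives
$$\mathbb E\Big[\mathbf 1\{\gamma=\pi\}\prod_{v\in\mathcal C(\pi)}\psi_v\Big]\le\mathbb P(\gamma=\pi).$$
Let $N_0$ and $N$ count the tame and tight members of $\mathcal C(\gamma)$. Summing over $\pi$ yields $\mathbb E[(1+p/2)^{N_0}2^{-N}]\le1$. By Markov's inequality and Step 1, $N\ge p\varepsilon n/4\ge ct$, except with probability $Ce^{-ct}$.

*Step 3: tight corners constrain every direction.* Condition on all rewards. This fixes $\gamma$, and the vectors $\Delta_v=f_{v'}-f_v$ at its $N$ tight corners are independent. Apply the Vapnik–Chervonenkis inequality for halfspaces, whose symmetrization proof needs only independence. With condition 2, it shows that with probability $1-Ce^{-cN}$, every $U\perp w^*$ has a tight corner with $U\cdot\Delta_v\ge\kappa\|U\|$.

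Write a consistent $W$ as $\alpha w^*+U$. Consistency gives $W\cdot\Delta_v\le0$, so
$$\kappa\|U\|\le\alpha(X_v-X_{v'}).$$
Almost surely $0<X_v-X_{v'}\le a$. Since $W\neq0$, we obtain $\alpha>0$ and $\|U\|/\alpha\le t/n$. ∎

### 3.2. How Often a Plan Changes

We now return to the two terrains of Section 2.1. Consider a cell $v$ that lies in some plans but not all. Let $\gamma_v^+$ and $\gamma_v^-$ be the best plans containing and avoiding it, and put
$$t_v=X(\gamma_v^-)-X(\gamma_v^+\setminus\{v\}),\qquad \ell_v=|\gamma_v^-\setminus\gamma_v^+|,\qquad B_v=X(\gamma_v^-\setminus\gamma_v^+).$$
None of these depends on $X_v$, and almost surely $v\in\gamma$ exactly when $X_v>t_v$. Define
$$\omega_v=|X_v|\sqrt{\ell_v}\ \ \text{(linear)},\qquad \omega_v=\mathbf 1\{t_v>0\}\sqrt{B_v}\ \ \text{(speckle)}.$$
Cells that lie in every plan are omitted from sums involving $\omega_v$.

**Lemma 1. Switching rates.** *For every planning problem and $\theta>0$,*
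$$\mathbb E|\gamma^0\setminus\gamma^\theta|\le2\theta\,\mathbb E\sum_{v\in\gamma}\omega_v,\qquad \mathbb P(\gamma^0\ne\gamma^\theta)\le2\theta\,\mathbb E\sum_{v\in\gamma}\frac{\omega_v}{\ell_v}.$$

*Proof.* Both left sides are subadditive in $\theta$. It therefore suffices to bound their ratios to $\theta$ as $\theta\to0$.

Let $\varphi$ and $\Phi$ be the density and distribution function of a reward. Condition on $\xi,\eta$ away from $v$. The conditional probability $q_v(\theta)$ that $v\in\gamma^0\setminus\gamma^\theta$ satisfies
$$q_v(\theta)\le\mathbb P\big(X_v^0>t_v^0\ge X_v^\theta\mid t_v^0\big)+\big(\Phi(t_v^\theta)-\Phi(t_v^0)\big)_+.\tag{3}$$
Given $\xi$, the derivatives of the rewards at $\theta=0$ are independent centered Gaussians. The variance at a cell is 1 in linear terrain and twice the reward in speckle terrain.

By Rice's formula for downcrossings, the first term in (3) is at most $\theta\varphi(t_v)s_v/\sqrt{2\pi}$, where $s_v^2=1$ or $2(t_v)_+$ respectively.

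Almost surely $\gamma_v^\pm$ are constant for small $\theta$. The derivative of $t_v^\theta$ at zero is then conditionally a centered Gaussian, with variance $\tilde s_v^2=2\ell_v-1$ or $4B_v-2t_v$ respectively. The function $\Phi$ is Lipschitz, and $|t_v^\theta-t_v^0|/\theta$ is bounded by a polynomial in $\|\xi\|,\|\eta\|$. Dominated convergence gives
$$\limsup_{\theta\to0}\frac{\mathbb Eq_v(\theta)}\theta\le\frac{\mathbb E[\varphi(t_v)(s_v+\tilde s_v)]}{\sqrt{2\pi}}\le2\,\mathbb E[\mathbf 1\{v\in\gamma\}\omega_v].$$
In linear terrain the last step uses $\varphi(t)=\mathbb E[X_v\mathbf 1\{X_v>t\}]$. In speckle terrain it uses $\varphi(t)=\mathbf 1\{t>0\}\mathbb P(X_v>t)$ and $t_v\le B_v$. Summing over $v$ proves the first claim.

For the second, write $\mathbf 1\{\gamma^0\ne\gamma^\theta\}=\sum_{v\in\gamma^0\setminus\gamma^\theta}|\gamma^0\setminus\gamma^\theta|^{-1}$. In the term for $v$, the two plans are $\gamma_v^+$ at angle $0$ and $\gamma_v^-$ at angle $\theta$. The weight is thus determined by our conditioning and tends to $1/\ell_v$. The same calculation applies. ∎

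Let $T_{\rm abs}=\max_\pi\sum_{v\in\pi}|X_v|$. If $|\mathcal Y|\le b^m$, an exponential moment and a union bound give $\mathbb ET_{\rm abs}\le C_bm$.

On the grid, for $v\in\gamma$, the path $\gamma_v^-$ differs from $\gamma$ by a single detour around $v$. Any other detour could be removed at a profit. We deduce that on $\mathcal G_n$,
$$\mathbb P(\gamma^0\ne\gamma^\theta)\le C\theta n.\tag{4}$$
In linear terrain this follows from $\omega_v/\ell_v\le|X_v|$. In speckle terrain, the detour bypasses $\ell_v$ consecutive cells of $\gamma$, including $v$, whose reward is at least $B_v$. Hence
$$B_v/\ell_v^2\le\sum_{x\in\gamma}X_x\,(1+\|x-v\|_1)^{-2}.$$
It follows that $\sum_v\omega_v/\ell_v\le\sum_v(1+B_v/\ell_v^2)\le2n+3T$, which proves (4).

For lower bounds on sensitivity we use an inequality of Chatterjee (2014). Let $G,G'$ be standard Gaussian vectors with coordinatewise correlation $\cos\theta$, where $0<\theta\le1$. For a locally Lipschitz $F$ with square-integrable gradient,
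$$\mathbb E[\nabla F(G)\cdot\nabla F(G')]\le\frac{\operatorname{Var}F}{1-\cos\theta}\le\frac{3\operatorname{Var}F}{\theta^2}.\tag{5}$$
This follows from the Hermite expansion and $j\rho^{j-1}\le(1-\rho)^{-1}$.

### 3.3. Guarantees on New Problems

**Theorem 2. Optimality of MMP on every test problem.** *In both terrains, for every test problem and every pseudometric loss,*
$$cH(1/n)\le R(n,\mathcal Y)\le R_{\rm MMP}(n,\mathcal Y)\le CH(1/n).$$
*The constants depend on neither the problem nor the loss.*

*Proof.* Projection onto $\mathcal W$ at most doubles the distance to $w^*$. By Theorem 1, the angle $\hat\theta$ between $\hat w$ and $w^*$ satisfies $\mathbb P(n\hat\theta>t)\le Ce^{-ct}$. By symmetry the constants do not depend on $w^*$. The test features are independent of $\hat w$, so (1) gives
$$R_{\rm MMP}\le\mathbb EH(\hat\theta)\le\mathbb E\lceil n\hat\theta\rceil\,H(1/n)\le CH(1/n).$$

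For the lower bound, take two teachers at angle $\theta\le c_0/n$ on the same training map. For small $c_0$, (4) shows that their demonstrations coincide with probability at least $1/2$. This event is independent of the test features.

On this event a learner outputs the same plan for both teachers. Its two losses then sum to at least $\mathcal L(\gamma^0,\gamma^\theta)$. Therefore $R\ge H(c_0/n)/4$, and (1) finishes the proof. ∎

**Theorem 3. Rates for paths, rewards and trees.** *The following hold in both terrains, except where indicated.*

*(a) Under the 0/1 loss, $R(n,\mathcal G_L)\asymp\min\{1,L/n\}$.*

*(b) On every test problem, the MMP plan has expected true reward at least $(1-C/n^2)\mathbb ET$. In linear terrain no learner can guarantee more than $(1-c/n^2)\mathbb ET$.*

*(c) Under the Hamming loss, $R_{\rm MMP}\le C_b\sqrt m/n$ whenever $|\mathcal Y|\le b^m$. In linear terrain, the root-to-leaf paths of a complete binary tree with $m\ge2$ levels have $R\asymp\min\{1,\sqrt m/n\}$.*

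*Proof.* On a grid or tree, two independent optimal plans take different first steps with probability $1/2$. So $H(\pi/2)\ge c$ when the problem has bounded size. By (1), this settles the lower bounds in (a) and (c) for bounded $L$ and $m$.

(a) Equation (4) gives $H(\theta)\le C\theta L$. Theorem 1, applied to the test map, gives $H(C/L)\ge1/2$ for large $L$. Now use (1) and Theorem 2.

(b) Condition on $\xi^\theta$. This shows that $\mathbb EX^0(\gamma^\theta)$ equals $\cos\theta\,\mathbb ET$ in linear terrain, and $\cos^2\theta\,\mathbb ET+m\sin^2\theta$ in speckle terrain. Both are at least $(1-\theta^2)\mathbb ET$, and $\mathbb E\hat\theta^2\le C/n^2$.

In linear terrain $X^0+X^\theta=2\cos(\theta/2)X^{\theta/2}$. A plan offered to both teachers therefore has expected shortfalls summing to at least $2(1-\cos(\theta/2))\mathbb ET$. Apply the two-teacher argument with $\theta=c_0/n$.

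(c) The sum $\sum_{v\in\gamma}\omega_v$ is at most $\sqrt m\,T_{\rm abs}$ in linear terrain and $m\sqrt{T_{\rm abs}}$ in speckle terrain. Lemma 1 gives $H(\theta)\le C_b\theta\sqrt m$.

In linear terrain $\nabla T$ is the indicator of $\gamma$, so (5) gives $\mathbb E|\gamma^0\cap\gamma^\theta|\le3\operatorname{Var}T/\theta^2$. The maximum of a Gaussian binary branching random walk has variance bounded in $m$ (Addario-Berry & Reed, 2009). Hence $H(C/\sqrt m)\ge1/2$ for large $m$. Again use (1) and Theorem 2. ∎

## 4. Route Planning in the Plane

The bound in Theorem 3(c) allows every detour to be as long as the whole plan. In the plane, detours that are both long and cheap are rare, and the learner extrapolates much further.

**Theorem 4. The sixth-power law.** *In speckle terrain under the Hamming loss,*
$$c\min\Big\{1,\frac{L^{1/6}}n\Big\}\le R(n,\mathcal G_L)\le R_{\rm MMP}(n,\mathcal G_L)\le C\,\frac{L^{1/6}\log^{17}L}{n}.$$
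*Moreover, $R(n,\mathcal G_L)\to1$ whenever $L/n^6\to\infty$.*

Thus for $L\le n^{6-\varepsilon}$, MMP reproduces all but a vanishing fraction of the teacher's route. For $L\gg n^6$, every learner misses almost all of it in the worst case, although MMP still collects nearly optimal reward.

### 4.1. Regularity of Optimal Routes

Extend the exponential rewards to $\mathbb Z^2$. Let $T(P,Q)$ be the best reward of an up-right path from $P$ to $Q$. Put
$$g(x,y)=(\sqrt x+\sqrt y)^2,\qquad\bar T(P,Q)=T(P,Q)-g(Q-P).$$
The function $g$ is increasing and superadditive. Call $Q-P=(x,y)$ *balanced* if $x,y\geq1$ and $1/200\le x/y\le200$, and write $s=x+y$. We use three published facts.

**(F1)** For balanced pairs, $\mathbb P(|\bar T|>ts^{1/3})\le Ce^{-ct}$ (Johansson, 2000; Ledoux & Rider, 2010).

**(F2)** For balanced pairs with $s$ large, $\mathbb E\bar T\le-cs^{1/3}$. Indeed, along any sequence with converging aspect ratio, $\bar T/s^{1/3}$ tends to a positive multiple of a GUE Tracy–Widom variable (Johansson, 2000; Johnstone, 2001). That variable has negative mean, and (F1) gives uniform integrability.

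**(F3)** Fix $y$ and $N$, and let $A(x)=T((1,1),(x,y))$ for $1\le x\le N$. There is a $\sigma$-field $\mathcal F$, depending only on rows $1,\dots,y$, that determines $A(N)$ and floors $\underline A(x)$. Given $\mathcal F$, the sequence $(A(x))_{x<N}$ is uniform among nondecreasing sequences with $\underline A(x)\le A(x)\le A(N)$. This holds because the RSK correspondence makes $A$ the outer edge of a Gelfand–Tsetlin pattern that is uniform given its last row (Baryshnikov, 2001; O'Connell et al., 2014). One conditions on that row and on all entries off the edge.

**Lemma 2. Resampling one value.** *Fix $1\le x^-<x_0<x^+\le N$. Put $S=A(x^+)-A(x^-)$ and $\rho=(A(x_0)-A(x^-))/S$. There is a $\sigma$-field $\mathcal F'$, depending only on rows $1,\dots,y$ and determining $S$, given which:*

* *$\rho$ is $\mathrm{Beta}(x_0-x^-,x^+-x_0)$ conditioned to exceed a threshold;*
* *each $A(x)$ is affine in $\rho$ with slope in $[0,S]$, and the slope is $S$ at $x_0$ and $0$ outside $(x^-,x^+)$.*

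*Proof.* Add to $\mathcal F$ the values of $A$ outside $(x^-,x^+)$ and the ratios
$$\frac{A(x)-A(x^-)}{\rho S}\quad(x^-<x<x_0),\qquad\frac{A(x^+)-A(x)}{(1-\rho)S}\quad(x_0<x<x^+).$$
The slopes can be read from these formulas. The Jacobian is proportional to $\rho^{x_0-x^--1}(1-\rho)^{x^+-x_0-1}$. Since the slopes are nonnegative, the floors impose only a lower bound on $\rho$. ∎

Until Section 4.3, take $L$ large and $\lambda=\lceil\log^2L\rceil$. Call an event *overwhelming* if it fails with probability at most $Ce^{-c\lambda}$. Intersections of polynomially many such events are overwhelming. All points below lie within distance $O(L)$ of the origin.

**Lemma 3. Regularity.** *With overwhelming probability:*

*(R1) All rewards are at most $\lambda$, and $|\bar T|\le\lambda s^{1/3}$ for all balanced pairs.*

*(R2) Suppose $Q-P=(x,y)$ with $y\ge\lambda^6$ and $1/4\le x/y\le4$. Moving either endpoint horizontally by $z$, where $|z|\le y^{2/3}$, changes $\bar T$ by at most $C\lambda\sqrt{|z|}$.*

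*(R3) Every segment of $\gamma$ with at least $\lambda^4$ steps has slope in $[1/2,2]$.*

*Proof.* (R1) follows from exponential tails and (F1).

For (R2), it suffices by symmetry to move $Q$ to the right, in a slightly wider range of slopes. Let $A$ be the profile from $P$ along the row of $Q$, indexed so that $Q$ is at $x$. Put $J=\lceil y^{2/3}\rceil$ and $\sigma=\partial_xg(x,y)$. By (R1) and Taylor's formula, the average slope of $A$ is $\sigma+O(\lambda y^{-1/3})$ on both $[x,x+z+J]$ and $[x-J,x+z]$.

A $\mathrm{Beta}(z,J)$ variable is a ratio of Gamma variables, so it equals $(z+O(\lambda\sqrt z))/(z+J)$ with overwhelming probability. Conditioning a variable to exceed a threshold increases it stochastically. Lemma 2 for $(x,x+z,x+z+J)$ therefore bounds $A(x+z)-A(x)$ from below, and for $(x-J,x,x+z)$ it bounds it from above. Since $zy^{-1/3}\le\sqrt z$, we get
$$A(x+z)-A(x)=\sigma z+O(\lambda\sqrt z).$$
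The increment of $g$ has the same form, proving (R2).

For (R3), halve $\gamma$ repeatedly until the pieces have between $\lambda^3$ and $2\lambda^3$ steps. Let $q$ be the fraction of horizontal steps in a piece. Initially $q=1/2$.

Suppose a piece with $s$ steps has $q\in[0.4,0.6]$. By (R1) its reward is at least $1.9s$. A balanced half has reward at most $s+o(s)$. An unbalanced half has reward at most $0.6s+o(s)$, as one sees by enlarging its short side until it is balanced. So both halves are balanced.

By (R1), the $g$-values of the halves sum to at least that of the parent minus $3\lambda s^{1/3}$. Strong concavity of $q\mapsto g(q,1-q)$ shows that $q$ changes by at most $C\lambda^{1/2}s^{-1/3}$. These changes sum over the scales to $O(\lambda^{-1/2})$. By induction every final piece has $q=1/2+o(1)$. A segment with at least $\lambda^4$ steps consists of such pieces and $O(\lambda^3)$ further steps. ∎

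### 4.2. Long Detours

Fix a length $\ell\in[\lambda^{20},2L]$ and set
$$M=\lambda^3,\qquad r=\lfloor\ell/(10M)\rfloor,\qquad k=\lfloor r^{2/3}/\lambda^3\rfloor.$$
Let $e_\pi(y)$ be the column at which $\pi$ leaves row $y$. Call $\pi\in\mathcal G_L$ *near-optimal* if $X(\pi)\ge T-\lambda$. Call row $y$ *ambiguous* if some near-optimal $\pi$ has $|e_\pi(y)-e_\gamma(y)|\ge k$. Following Ganguly and Hammond (2023; 2024), we treat wide and narrow detours separately.

**Lemma 4. Wide detours are rare.** *For $r\le y<L$, row $y$ is ambiguous with probability at most $C\lambda^2/\sqrt k$.*

*Proof.* Take $A$ as in (F3) with $N=2L$. For $x\le L$, put $A'(x)=T((x,y+1),(L,L))$, which is independent of rows $1,\dots,y$. The best path leaving row $y$ at $x$ has reward $A(x)+A'(x)$.

Fix $x_0\in(k,L]$ and apply Lemma 2 with $x^\pm=x_0\pm k$. Condition on $\mathcal F'$, on $A'$, and on $e_\gamma(y)=x_0$. Since $A(x_0)$ has the largest slope in $\rho$, the last condition is one more lower bound on $\rho$. So $\rho$ is $\mathrm{Beta}(k,k)$ conditioned to exceed some $\rho_0$.

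The lead of $x_0$ over all columns at distance at least $k$ is at least $S(\rho-\rho_0)$. Ambiguity therefore forces $\rho\le\rho_0+\lambda/S$.

Under (R2) and (R3), we have $S\ge k$ and $\rho\le1/2+\tau$, where $\tau=C\lambda/\sqrt k=o(1)$. The $\mathrm{Beta}(k,k)$ density has logarithmic derivative $O(k\tau)$ on $[1/2+\tau,1/2+2\tau]$. Since $k\tau^2\ge1$, its hazard rate at $1/2+\tau$ is $O(k\tau)$. By log-concavity the same bound holds to the left of that point.

The conditional probability that $\rho\le\min\{\rho_0+\lambda/k,\,1/2+\tau\}$ is thus at most $C\lambda\tau$. Average over $x_0$, and add the failure probability in Lemma 3. ∎

**Lemma 5. Narrow detours are expensive.** *With overwhelming probability, there is no near-optimal $\pi$ and no $i\ge1$ with $(i+M)r<L$ such that:*

* *$\pi$ is disjoint from $\gamma$ in rows $ir+1,\dots,(i+M)r$; and*
* *$|e_\pi(jr)-e_\gamma(jr)|<k$ for all $i\le j\le i+M$.*

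*Proof.* Fix a deterministic path $\zeta$ with the slope property in (R3). Put $P_j=(e_\zeta(jr),jr+1)$ and $Q_j=(e_\zeta((j+1)r),(j+1)r)$, and let
$$Y_j=\max_{|z|,|z'|\le k}\bar T\big(P_j+(z,0),\,Q_j+(z',0)\big).$$
Under (R2), $Y_j\le\bar T(P_j,Q_j)+C\lambda\sqrt k$, and $\lambda\sqrt k=o(r^{1/3})$. The variables $\bar T(P_j,Q_j)$ use disjoint rows, so they are independent. By (F1), (F2) and Bernstein's inequality, with overwhelming probability
$$\sum_{j=i}^{i+M-1}Y_j\le-cMr^{1/3}\quad\text{for all admissible }i.\tag{6}$$
The constants do not depend on $\zeta$.

Define $Y_j^\zeta\le Y_j$ in the same way, allowing only paths that avoid $\zeta$. Failure of (6) for the $Y_j^\zeta$ is an increasing event of the rewards off $\zeta$. Given the rewards on $\zeta$, the event $\gamma=\zeta$ is decreasing in those rewards. By Harris's inequality, conditioning on $\gamma=\zeta$ cannot increase the failure probability. Averaging over $\zeta$ shows that (6) holds for the $Y_j^\gamma$ with overwhelming probability.

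Now suppose that $\pi$ and $i$ are as in the statement. Let $P,Q$ be the first and last cells of $\pi$ in the stated rows. Cut this segment into its $M$ blocks. By (6) and the monotonicity and superadditivity of $g$, its reward is at most
$$g(Q-P)-cMr^{1/3}.$$
The pair $P,Q$ is balanced. Near-optimality and (R1) therefore show that the reward is at least
$$T(P,Q)-\lambda\ge g(Q-P)-C\lambda(Mr)^{1/3}.$$
These bounds conflict because $M^{2/3}=\lambda^2$. ∎

### 4.3. Proof of Theorem 4

*Upper bound.* Theorem 3(c) covers bounded $L$. For large $L$, work on the events of Lemmas 3 and 5 for all scales $\ell=2^j\lambda^{20}\le2L$.

Let $v\in\gamma$ have $\omega_v>0$. Then $t_v>0$, so $T-X(\gamma_v^-)=X_v-t_v\le\lambda$. Thus $\gamma_v^-$ is near-optimal. Also $\omega_v\le\sqrt{\lambda\ell_v}$.

Suppose $\ell\le\ell_v<2\ell$. By (R3), the detour around $v$ climbs at least $\ell/3\ge3Mr$ rows. Some rows $ir,\dots,(i+M)r$ therefore lie strictly between the rows of its endpoints. By Lemma 5, one of the multiples of $r$ among them is ambiguous. The cell where $\gamma$ leaves that row is fewer than $2\ell$ steps from $v$.

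Each ambiguous row thus accounts for at most $4\ell$ such cells $v$. By Lemma 4, their expected number is at most
$$4\ell\cdot\frac Lr\cdot\frac{C\lambda^2}{\sqrt k}\le C\lambda^8L\,\ell^{-1/3}.$$

Cells with $\ell_v<\lambda^{20}$ contribute at most $2L\lambda^{11}$ to $\sum_v\omega_v$. The exceptional events contribute $O(1)$ in expectation, by Cauchy–Schwarz and $\sum_v\omega_v\le2L\sqrt T$. Summing over the scales gives
$$\mathbb E\sum_{v\in\gamma}\omega_v\le CL\lambda^{11}+C\lambda^{17/2}L\sum_\ell\ell^{1/6}\le CL^{7/6}\log^{17}L.$$
Lemma 1 now gives $H(\theta)\le C\theta L^{1/6}\log^{17}L$, and Theorem 2 applies.

*Lower bound.* By (F1), $\operatorname{Var}T\le CL^{2/3}$. Apply (5) to $T$ as a function of the real and imaginary parts of $\sqrt2\,\xi$. For $0<\theta\le1$ this gives
$$\mathbb E\sum_{v\in\gamma^0\cap\gamma^\theta}\big(X_v^0\cos\theta+\operatorname{Re}(\bar\xi_v\eta_v)\sin\theta\big)\le CL^{2/3}/\theta^2.$$
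Since $\eta$ is independent of $\xi$, we have $\mathbb E\sum_{v\in\gamma^0}|\xi_v||\eta_v|\le CL$. Therefore
$$\mathbb EX^0(\gamma^0\cap\gamma^\theta)\le C(L^{2/3}/\theta^2+\theta L).$$

Membership of $v$ in $\gamma$ is increasing in $X_v$. So the expected number of cells of $\gamma^0$ with reward at most $\delta$ is at most $\delta m$. The remaining cells of $\gamma^0\cap\gamma^\theta$ number at most $X^0(\gamma^0\cap\gamma^\theta)/\delta$. Optimizing $\delta$ yields
$$\mathbb E|\gamma^0\cap\gamma^\theta|/m\le C\big(\theta^{-2}L^{-1/3}+\theta\big)^{1/2}.\tag{7}$$
Hence $H(CL^{-1/6})\ge1/2$ for large $L$. For bounded $L$ we have $H(\pi/2)\ge c$, as before. Equation (1) and Theorem 2 give the lower bound.

Finally, suppose $L/n^6\to\infty$, and put $\theta=(nL^{1/6})^{-1/2}$. Then $n\theta\to0$ and $\theta L^{1/6}\to\infty$. Fix $J$, and take teachers at angles $\theta,2\theta,\dots,J\theta$ along a great circle. By (4), they all give the same demonstration with probability $1-o(1)$. Any plan $\pi$ on the test map satisfies
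$$\sum_{i=1}^J|\pi\cap\gamma^{i\theta}|\le m+\sum_{i<j}|\gamma^{i\theta}\cap\gamma^{j\theta}|.$$
By (7), the last sum has expectation $o(m)$. Every learner therefore has average loss at least $1-1/J-o(1)$ over these teachers. Since $J$ is arbitrary, $R\to1$. ∎

## 5. Related and Future Work

The closest work in learning concerns inverse optimization and the sample complexity of imitation. Fitting weights to optimal paths goes back to Burton and Toint (1992) and Eppstein (1999). For the online problem, the optimal total regret $O(\sqrt d)$ is now known and efficiently attainable (Sakaue, 2026; Gupta et al., 2026). Rajaraman et al. (2021) and Foster et al. (2024) give sharp accounts of the role of the horizon in imitation. These results allow worst-case environments, but they improve only with the number of demonstrations. London et al. (2013) obtain generalization from one large structured example at a square-root rate, assuming that the predictor is stable. Our theorems assume no stability, give the faster rate $1/n$ with matching lower bounds, and cover test problems far larger than the example.

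The methods come from random growth. Step 2 of Theorem 1 is a quantitative form of the local modification argument of van den Berg and Kesten (1993). Physicists predicted that a perturbation of size $\theta$ destroys a planar optimal path beyond length $\theta^{-6}$ (see da Silveira & Bouchaud, 2004). Ganguly and Hammond (2024) proved this exponent for Brownian last passage percolation, and Bhatia (2026) removed the subpolynomial correction for a Brownian model. Ahlberg et al. (2024) proved the chaotic half for lattice models under resampling.

The perturbation exponent in Section 4 is therefore not our discovery. Theorem 4 needs a lattice bound on the whole Hamming loss that is linear in $\theta$, and we derive it from the switching formula of Lemma 1. The split into wide and narrow detours and the use of Harris's inequality follow Ganguly and Hammond. Lemma 2 is in the spirit of the Gibbs resampling of Corwin and Hammond (2014). Bhatia (2025) also counts the switches of a dynamical geodesic.

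Our results assume independent cells, an exactly optimal teacher, monotone demonstrations, and a fixed number of features. Theorem 4 leaves a logarithmic gap and relies on exact formulas for exponential rewards. We expect the same exponent in linear terrain, where we prove only the upper bound $C\sqrt L/n$. Correlated terrain and imperfect teachers are the natural next cases.
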